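# SECOND-ORDER REGULARITY FOR NONDEGENERATE STOCHASTIC CONTROL PROBLEMS WITH DISCOUNTED RUNNING MAXIMUM COST

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected discounted running maximum of a cost $g$ is minimized over uniformly elliptic controlled diffusions. The coefficients and the cost are bounded and Lipschitz continuous. For semiconvex $g$, the value function is shown to be locally $C^{1,1}$ wherever $g>0$. This is optimal, since it may fail to be $C^2$ for smooth data. Near noncritical points of a positive $C^{1,\gamma}$ cost the value function is $C^{2,\alpha}$, and the augmented Hamilton-Jacobi-Bellman (HJB) equation holds classically up to the boundary. For semiconvex $g$, the value function also solves an HJB equation in the original state variable almost everywhere, and it is the value of a control problem with a bounded integral cost.

## 1. Introduction

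This paper is concerned with the smoothness of the value function

$$
(1.1)\quad
\begin{cases}
\displaystyle v(x):=\inf_{u\in\mathcal U}\mathbb E\Big[\sup_{t\ge0}e^{-\lambda t}g(X_x^u(t))\Big],\\[2mm]
\mathrm dX_x^u=b(X_x^u,u)\,\mathrm dt+\sigma(X_x^u,u)\,\mathrm dB,\qquad X_x^u(0)=x\in\mathbb R^d,
\end{cases}
$$

where $\lambda>0$ and both the drift and the diffusion are controlled. Typical costs are, up to a smooth truncation, a norm, the largest coordinate, or the distance to a convex set. They are semiconvex but not differentiable.

Dynamic programming applies once the past maximum is recorded in an extra variable $y$. Writing $L^u$ for the generator, the augmented value function $\vartheta(x,y)$ satisfies

$$
(1.2)\quad \lambda\vartheta=\lambda y\,\partial_y\vartheta+\inf_{u\in U}L^u\vartheta\quad\text{for }y>g(x),\qquad \partial_y\vartheta=0\quad\text{for }y=g(x),
$$

and $v$ is its trace on the graph of $g$. The regularity of $v$ is therefore a question of boundary regularity.

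Heinricher and Stockbridge [13] and Peskir [22] solved particular scalar problems by constructing smooth solutions. The general theory uses viscosity solutions, see [4, 5, 6] for finite horizons. Our starting point is the work of Kröner, Picarelli and Zidani [15]. They proved that $\vartheta$ is uniformly continuous and characterized it by (1.2) together with a Dirichlet condition. First-order differentiability for some path-dependent equations is obtained in [7]. We know of no general estimate for second derivatives of $v$.

For uniformly elliptic or parabolic equations, second-order estimates under oblique boundary conditions are well developed [9, 10, 19, 21, 24]. They do not cover (1.2), where the boundary condition acts in the one direction that carries no diffusion. If $y$ is viewed as time, the domain becomes characteristic at critical points of $g$ and has corners at the kinks of $g$. For a maximization problem with constant coefficients one could instead use the fact that $v$ inherits semiconvexity from $g$. The infimum in (1.1) destroys that argument.

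We assume that $b,\sigma,g$ are bounded and Lipschitz continuous and that $\sigma\sigma^T$ is uniformly positive definite. In every dimension and for every $\lambda>0$ we prove the following.

- If $g$ is semiconvex, then $D^2v$ is bounded on $\{g>m\}$ for each $m>0$ (Theorem 5.1). This is our main result. Nothing is assumed about the critical points or the kinks of $g$. It is a counterpart of Frehse's theorem for the obstacle problem [12], and it cannot be improved to $C^2$ (Proposition 8.1).
- Where $g$ is $C^{1,\gamma}$, positive and noncritical, $v$ is $C^{2,\alpha}$ and (1.2) holds classically up to the boundary (Corollary 6.2).
- If $g$ is semiconvex, then $v\in W^{2,q}_{\rm loc}(\mathbb R^d)$ for all $q<\infty$. Moreover, $v$ is the value of a discounted problem with a bounded integral cost and solves the corresponding equation in $\mathbb R^d$ almost everywhere (Theorem 7.1). That cost is expressed through the boundary behaviour of $\partial_y\vartheta$. This goes in the direction opposite to [3, 11], where uncontrolled potentials are written as expected suprema.

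The proofs rest on $z=\partial_y\vartheta$, which obeys parabolic inequalities of Pucci type. We show that the distance of $z$ from affine functions, suitably normalized, is summable over all scales (Proposition 5.4). The reason is that any deviation from an affine function forces a proportional drop in a bounded monotone quantity. Integration in $y$ then transfers interior elliptic estimates from horizontal slices of $\vartheta$ to $v$.

Several ingredients are borrowed. Treating the oblique derivative as the solution of a Dirichlet problem, and integrating along the oblique direction, are familiar from [10, 19, 21, 24]. The polynomial approximation follows Caffarelli and Safonov [8, 23]. That the bending of a convex boundary lowers the slope of a solution is the mechanism behind [2, 18].

Section 2 fixes the setting, Section 3 studies $z$, and Section 4 passes from slices to $v$. The three results above are proved in Sections 5, 6 and 7. Section 8 contains the counterexample.

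## 2. Formulation of the problem

Let $B(\cdot)$ be a finite-dimensional Brownian motion with its augmented filtration. Let $\mathcal U$ be the set of progressively measurable processes with values in a compact subset $U$ of a Euclidean space. The following hypotheses are always in force.

**(H1)** $b$ and $\sigma$ are continuous, bounded by $C_0$, and $C_0$-Lipschitz in $x$.

**(H2)** $g$ is $L_g$-Lipschitz and $0\le g\le M_g$, where $M_g\ge1$.

**(H3)** $\sigma\sigma^T\ge\nu I$ for some $\nu>0$.

The sign in (H2) is no restriction. The supremum in (1.1) is nonnegative, so $g$ may be replaced by $g^+$. This replacement also preserves the next hypothesis, which is used only where stated.

**(H4)** $g+\frac K2|x|^2$ is convex for some $K\ge1$.

A constant is called *universal* if it depends only on $d$, $\lambda$ and the constants in the hypotheses. Set

$$
\vartheta(x,y):=\inf_{u\in\mathcal U}\mathbb E\Big[\sup_{t\ge0}e^{-\lambda t}g(X^u_x(t))\vee y\Big],\qquad \mathcal D:=\{(x,y):y>g(x)\}.
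$$

Directly from the definition,

$$
(2.1)\quad \vartheta(x,y)=v(x)\ \text{ if }y\le g(x),\qquad 0\le\vartheta(x,y')-\vartheta(x,y)\le y'-y\ \text{ if }y\le y'.
$$

**Remark 2.1.** *For $y\ge0$, the function $\vartheta(\cdot,y)$ is the value function (1.1) of the cost $g\vee y$. If $y\le M_g$, this cost inherits (H2) and (H4) with the same constants.*

We write $L^u\phi=\frac12{\rm Tr}[\sigma\sigma^T(x,u)D_x^2\phi]+b(x,u)\cdot D_x\phi$ and

$$
F[\phi]=F(x,D_x\phi,D_x^2\phi):=\inf_{u\in U}L^u\phi,\qquad F^+[\phi]:=\sup_{u\in U}L^u\phi .
$$

Then

$$
(2.2)\quad F[\phi-\chi]\le F[\phi]-F[\chi]\le F^+[\phi-\chi].
$$

**Proposition 2.2.** *The function $\vartheta$ is continuous. In $\mathcal D$ it is $C^2$ in $x$ and $C^1$ in $y$, and*

$$
(2.3)\quad \lambda y\,\partial_y\vartheta+F[\vartheta]-\lambda\vartheta=0 .
$$

*In all of $\{y>0\}$, the left-hand side of (2.3) is nonpositive in the viscosity sense.*

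*Proof.* Continuity, and (2.3) in the viscosity sense, are [15, Proposition 3.1 and Theorem 4.1]. In the variable $\lambda^{-1}\log y$, (2.3) is a uniformly parabolic Bellman equation with Lipschitz coefficients. Its continuous viscosity solutions are classical in the interior [17, 20, 26].

The dynamic programming principle [15, Theorem 3.3] and monotonicity in $y$ give

$$
\vartheta(x,y)\ge\inf_{u\in\mathcal U}\mathbb E\big[e^{-\lambda t}\vartheta(X^u_x(t),e^{\lambda t}y)\big].
$$

The last assertion follows by applying Itô's formula to a test function touching $\vartheta$ from below and letting $t\to0$. □

Balls and cylinders are closed, and $Q_r(x,y):=B_r(x)\times[y,y+r^2]$. We denote by $[\phi]_r$ the distance in $L^\infty(B_r(0))$ from $\phi$ to the affine functions.

## 3. The derivative with respect to the auxiliary variable

Extend $\partial_y\vartheta$ from $\mathcal D$ by zero, and let $z$ be the upper semicontinuous envelope of this extension. Thus $0\le z\le1$, $z=\partial_y\vartheta$ in $\mathcal D$, and $z=0$ where $y<g(x)$.

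**Lemma 3.1.** *In the viscosity sense,*

$$
\lambda y\,\partial_yz+F^+[z]\ge0\ \text{ in }\{y>0\},\qquad \lambda y\,\partial_yz+F[z]\le0\ \text{ in }\mathcal D .
$$

*Proof.* For $h>0$ put $\vartheta_h(x,y)=\vartheta(x,(1+h)y)$ and $z_h=(\vartheta_h-\vartheta)/(hy)$. The function $\vartheta_h$ solves (2.3) classically where $(1+h)y>g(x)$. Subtracting the two equations in $\mathcal D$ and using (2.2) gives the second inequality for $z_h$.

For the first, let $\varphi$ touch $z_h$ from above at $(x,y)$. If $(1+h)y\le g(x)$, then $\varphi$ has a local minimum there and the inequality holds. Otherwise $\vartheta_h-hy\varphi$ touches $\vartheta$ from below, and Proposition 2.2 and (2.2) give $\lambda y\partial_y\varphi+F^+[\varphi]\ge0$.

Finally, $z_h(x,y)$ is the mean of $z(x,\cdot)$ over $[y,(1+h)y]$. Hence $z_h\to z$ locally uniformly in $\mathcal D$, and $z$ is the upper half-relaxed limit of $z_h$ in $\{y>0\}$. Both inequalities pass to the limit. □

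Test functions touching only in $\{y\ge y_0\}$ are admissible at height $y_0$, as one sees by penalizing with $((y_0-y)^+)^2/\eta$. Comparison with smooth barriers is therefore valid down to the bottom of a cylinder.

### 3.1. Classical estimates

Fix $m\in(0,1]$. In the rest of this section we work in the strip $m/2\le y\le M_g+2$, and constants may depend on $m$. Let

$$
\mathcal L^\pm\psi:=\partial_y\psi+\mathcal M^\pm(D_x^2\psi)\pm\Lambda|D_x\psi|,
$$

where $\mathcal M^\pm$ are the Pucci operators with constants $\Lambda^{-1},\Lambda$. An upper semicontinuous $\psi$ is a *subsolution* if $\mathcal L^+\psi\ge0$. A lower semicontinuous $\psi$ is a *supersolution* if $\mathcal L^-\psi\le0$. A *solution* is both. These classes are preserved by rotations and by magnifying a cylinder to unit size. For large $\Lambda$, the function $z$ is a subsolution in the strip and a solution in its intersection with $\mathcal D$.

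We use the following facts, in which $\tau\in(0,1)$ and cylinders are based at the origin.

**(P1)** If $\psi\ge0$ is a solution in $B_{3/4}\times[-\tau,\tau]$, then $\sup_{B_{1/2}}\psi(\cdot,0)\le C_\tau\inf_{B_{1/2}}\psi(\cdot,-\tau/2)$. Bounded continuous functions with $\mathcal L^+\psi\ge-1$ and $\mathcal L^-\psi\le1$ in a cylinder satisfy Hölder estimates away from its top and side.

**(P2)** Let $\psi\ge0$ be a supersolution in $B_1\times[0,T]$, where $\tau\le T\le1/\tau$. If $\psi(\cdot,T)\ge1$ on a ball of radius $\tau$, then $\psi\ge c_\tau>0$ in $B_{1/2}\times[0,T/2]$.

**(P3)** Let $|t|\le1/4$, and let $\psi\le1$ be upper semicontinuous on $Q_1\cap\{x_d\ge t\}$, a subsolution for $x_d>t$, and nonpositive for $x_d=t$. Then $\psi\le C(x_d-t)$ in $Q_{1/2}\cap\{x_d\ge t\}$.

**(P4)** Let $\|\xi-x_d\|_{C^2(Q_8)}\le1/10$, and let $\psi\ge0$ be a supersolution in $Q_8\cap\{\xi>0\}$. If $\psi(\cdot,4)\ge1$ on a ball of radius $\tau$ contained in $B_4\cap\{\xi(\cdot,4)>0\}$, then $\psi\ge c_\tau\xi$ in $Q_1\cap\{\xi>0\}$.

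**(P5)** Let $\psi$ be continuous on $Q_1\cap\{x_d\ge0\}$, a solution for $x_d>0$, zero for $x_d=0$, and bounded by $1$. Then there is $a$ with $|\psi-ax_d|\le Cr^{1+\alpha_0}$ in $Q_r\cap\{x_d\ge0\}$ for all $r\le1/2$. Here $C$ and $\alpha_0>0$ depend only on $d,\Lambda$.

Property (P1) is the Krylov-Safonov theorem, see [14, 26]. Properties (P2)-(P4) are the standard barrier estimates: propagation of positivity, the boundary Lipschitz bound and the Hopf lemma, see [20]. Their proofs use only comparison with smooth functions. Property (P5) is Krylov's boundary estimate, see [26] and [1, Theorem 2.3].

### 3.2. Two consequences

Given $x_0$ with $y_0:=g(x_0)>0$, define the nondecreasing function

$$
\omega(\rho):=\max_{Q_\rho(x_0,y_0)}z,\qquad0<\rho\le1 .
$$

The first lemma says that an oscillation of $z$ above $x_0$ forces $\omega$ to drop.

**Lemma 3.2.** *Let $y_0\ge m$ and $\eta\in(0,1)$. There is $C_\eta$ with the following property. If $C_\eta r\le1$, $y_1\le y_0+r^2/\eta$, and $g\le y_1-\eta r^2$ on $B_{3r/4}(x_0)$, then*

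$$
0\le\omega(C_\eta r)-z(\cdot,y_1)\le C_\eta\big(\omega(C_\eta r)-\omega(r/C_\eta)\big)\quad\text{on }B_{r/2}(x_0).
$$

*Proof.* The function $\psi=\omega(C_\eta r)-z$ is a nonnegative supersolution in $Q_{C_\eta r}(x_0,y_0)$. For large $C_\eta$ this cylinder contains $B_{3r/4}(x_0)\times[y_1-\eta r^2/2,\,y_1+\eta r^2/2]$, where $\psi$ is a solution. By (P1) and then (P2),

$$
\sup_{B_{r/2}(x_0)}\psi(\cdot,y_1)\le C\inf_{B_{r/2}(x_0)}\psi(\cdot,y_1-\eta r^2/4)\le C'\inf_{Q_{cr}(x_0,y_0)}\psi .
$$

The constants $C,C',c$ depend on $\eta$ but not on $C_\eta$, which we now take large. □

Given $(x_1,y_1)$ and a unit vector $e$, put $h(x)=e\cdot(x-x_1)$. We call $\mathcal D$ *$\beta$-flat in $Q_\tau(x_1,y_1)$ in direction $e$* if, in this cylinder, $y>g(x)$ where $h>\beta\tau$ and $y<g(x)$ where $h<-\beta\tau$. Set

$$
E(\tau):=\frac1\tau\min_{a\in\mathbb R}\|z-ah^+\|_{L^\infty(Q_\tau(x_1,y_1))},\qquad N(\tau):=\frac1\tau\max_{Q_\tau(x_1,y_1)}z ,
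$$

where the norm is the pointwise supremum. Then $E\le N$, and a minimizer $a$ can be chosen in $[0,2N]$.

**Lemma 3.3.** *There are $\theta\in(0,1/10)$ and $C$ such that, if $\mathcal D$ is $\beta$-flat in $Q_\tau(x_1,y_1)$ and $\tau\le\min(\beta,1)$, then*

$$
E(\theta\tau)\le\tfrac12E(\tau)+C\beta N(\tau).
$$

*Proof.* Write $E=E(\tau)$ and $N=N(\tau)$. Since $E(\theta\tau)\le E/\theta$, it suffices to find $\delta>0$ such that $E(\theta\tau)\le E/2$ whenever $E>0$ and $\beta N\le\delta E$. In that case $\beta\le\delta$.

Rescale the cylinder to $Q_1$, with $e$ as the last coordinate direction. Let $\psi$ be the rescaled version of $(z-ah^+)/(\tau E)$, so that $|\psi|\le1$. Applying (P3) to the rescaled $z$ with $t=-2\beta$ gives

$$
|\psi|\le C\beta N/E\le C\delta\quad\text{in }Q_{1/2}\cap\{x_d\le2\beta\}.
$$

In $\{x_d>\beta\}$ we have $\mathcal L^+\psi\ge-2\Lambda\delta$ and $\mathcal L^-\psi\le2\Lambda\delta$, because the linear term contributes at most $\Lambda\tau a/E$. Applying (P3) to $\pm\psi+2\Lambda\delta y-C\delta$, we get $|\psi|\le C(x_d^++\delta)$ in $Q_{1/4}$.

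By this bound and (P1), any sequence of such functions with $\delta\to0$ has a subsequence converging uniformly on $Q_{1/5}$. The limit vanishes for $x_d\le0$ and is a solution for $x_d>0$. By (P5) it is within $\theta/4$ of a multiple of $x_d^+$ on $Q_\theta$, for some $\theta$ independent of the sequence. This proves the claim for small $\delta$. □

## 4. From horizontal slices to the value function

In this section the point under study is the origin. For a polynomial $P$, let $|P|$ be the norm of its coefficient vector.

**Lemma 4.1.** *There is a universal $\theta_1\in(0,1/2]$ with the following property. Let $r_0\le1$ and $r_k=\theta_1^kr_0$. For $k\ge1$ let $\max_{B_{r_k}}g<y_k\le A$ and $w_k=\vartheta(\cdot,y_k)$. Suppose that $w_k-v\le Ar_k^2$ on $B_{r_k}$ and*

$$
\operatorname*{osc}_{B_{r_k}}z(\cdot,y_k)+r_k^{-2}[w_k-w_{k+1}]_{r_{k+1}}\le\varepsilon_k,\qquad\sum_k\varepsilon_k\le A .
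$$

*Then there are polynomials $P_k$ of degree at most two with*

$$
|P_k|\le C,\qquad\|w_k-P_k\|_{L^\infty(B_{r_k})}\le Cr_k^2\sum_{i\le k}2^{i-k}(\varepsilon_i+r_i),
$$

*where $C$ depends only on $A$, $r_0$ and universal constants.*

*Proof.* Take $P_1=0$. Given $P_k$, put $r=r_k$ and

$$
\phi(x)=r^{-2}(w_k-P_k)(rx),\quad e_k=\|\phi\|_{L^\infty(B_1)},\quad T_k=1+|P_k|+e_k,\quad\delta_k=\varepsilon_k+rT_k .
$$

By (2.3),

$$
F\big(rx,\,DP_k(rx)+rD\phi,\,D^2P_k+D^2\phi\big)=f(x):=\lambda w_k(rx)-\lambda y_kz(rx,y_k)\quad\text{in }B_1,
$$

with $|f|\le C$ and $\operatorname{osc}f\le C\delta_k$. In particular $|F(rx,rD\phi,D^2\phi)|\le CT_k$. The interior $W^{2,q}$ estimate for Bellman operators [8, 25] gives $\|\phi\|_{W^{2,d}(B_{3/4})}\le CT_k$. Hence the concave operator $F_0(M):=F(0,DP_k(0),D^2P_k+M)-f(0)$ satisfies

$$
\|F_0(D^2\phi)\|_{L^d(B_{3/4})}\le C\delta_k .
$$

Let $\chi$ solve $F_0(D^2\chi)=0$ in $B_{3/4}$ with boundary values $\phi$. The Aleksandrov estimate gives $|\phi-\chi|\le C\delta_k$. Touching $\chi$ with paraboloids shows that $|F_0(0)|$ is at most a universal multiple of $\|\chi\|_\infty$. By the Evans-Krylov theorem [8, Theorem 6.6], the second-order Taylor polynomial $R$ of $\chi$ at $0$ therefore satisfies

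$$
|R|\le C\|\chi\|_\infty,\qquad\|\chi-R\|_{L^\infty(B_{\theta_1})}\le\tfrac12\theta_1^2\|\chi\|_\infty
$$

for a universal $\theta_1$.

Let $\ell$ be a best affine approximation of $w_k-w_{k+1}$ on $B_{r_{k+1}}$. Since $|w_k-w_{k+1}|\le Ar^2$ there, $|\ell|\le Cr$. With $P_{k+1}=P_k+r^2R(\cdot/r)-\ell$ we obtain

$$
e_{k+1}\le\tfrac12e_k+C\delta_k,\qquad|P_{k+1}|\le|P_k|+C_1(e_k+\delta_k).
$$

Thus $S_k=1+|P_k|+2C_1e_k$ satisfies $S_{k+1}\le(1+Cr_k)S_k+C\varepsilon_k$ and is bounded. It follows that $\delta_k\le C(\varepsilon_k+r_k)$, and the recursion for $e_k$ gives the result. □

**Lemma 4.2.** *Let $r_k\to0$ and $y_k>\max_{B_{r_k}}g$, and let $P_k\to P$ be polynomials of degree at most two. Suppose that $\vartheta(\cdot,y_k)-P_k=o(r_k^2)$ and $y_kz(\cdot,y_k)\to c$, both uniformly on $B_{r_k}$. Then $\lambda P(0)=F[P](0)+\lambda c$.*

*Proof.* For $\eta>0$ and large $k$, the function $\vartheta(\cdot,y_k)-P_k-\eta|x|^2$ has an interior maximum in $B_{r_k}$. Evaluate (2.3) there, and let $k\to\infty$ and then $\eta\to0$. This gives $\lambda P(0)\le F[P](0)+\lambda c$. Minima give the reverse inequality. □

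## 5. Optimal regularity

**Theorem 5.1.** *Assume (H1)-(H4) and let $m\in(0,1]$. There is $C$, depending only on $m$ and universal constants, such that*

$$
(5.1)\quad|v(x+h)+v(x-h)-2v(x)|\le C|h|^2\qquad\text{whenever }g(x)\ge m,\ h\in\mathbb R^d .
$$

*Consequently,*

$$
\|D^2v\|_{L^\infty(\{g>m\})}\le C,\qquad\sup_{y\ge m}\|D_x^2\vartheta(\cdot,y)\|_{L^\infty(\mathbb R^d)}\le C .
$$

*In particular, $v\in C^{1,1}(\mathbb R^d)$ if $\inf g>0$.*

Throughout this section (H4) holds, $x_0=0$, $y_0=g(0)>0$, and $Q_\rho=Q_\rho(0,y_0)$.

### 5.1. Levels, slopes and a barrier

Put $\bar g=g+K|x|^2$ and $Y(r)=\max_{B_r}\bar g$. For $0<r\le1$ we have $g<Y(r)$ on $B_r$. The maximum is attained at a point $x_r=rn_r$ with $|n_r|=1$. A subgradient of $\bar g$ at $x_r$ has the form $s(r)n_r$ with $s(r)\ge0$, so

$$
(5.2)\quad\bar g(x)\ge Y(r)+s(r)(n_r\cdot x-r)\qquad\text{for all }x .
$$

Taking $x=r'n_r$ shows that $s(r)$ is a subgradient of $Y$ at $r$. Hence $Y$ is convex and $s$ is nondecreasing. Also, $Y(r)-\frac K2r^2=\max_{B_r}(g+\frac K2|x|^2)$ is nondecreasing. Therefore

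$$
(5.3)\quad Y(r)=y_0+\int_0^rs(\rho)\,\mathrm d\rho,\qquad r\le s(r)\le\bar s:=L_g+2K .
$$

Let $\epsilon=1/(8K+2\bar s)$. With $s=s(r)$, define

$$
\xi_r(x,y):=r-n_r\cdot x+\frac2s\big(y-y_0+K|x|^2\big),\qquad\Phi_r:=\frac s{N_0}\big(1-e^{-N_0\xi_r/s}\big).
$$

**Lemma 5.2.** *There are universal $N_0,c,C>0$ such that in $Q_{\epsilon s}$*

$$
\lambda y\,\partial_y\Phi_r+F^+[\Phi_r]<0,\qquad c\,\xi_r^+\le\Phi_r^+\le\xi_r^+,\qquad z\le C\,\frac{\omega(\epsilon s)}s\,\Phi_r^+ .
$$

*Proof.* In $Q_{\epsilon s}$ we have $\frac12\le|D_x\xi_r|\le\frac32$ and $\xi_r\le Cs$. The first expression is at most $s^{-1}e^{-N_0\xi_r/s}(C-N_0\nu/8)$. This proves the first two claims for large $N_0$.

By (5.2), $\xi_r\ge(y-y_0+K|x|^2)/s\ge0$ on $\overline{\mathcal D}\cap Q_{\epsilon s}$. Thus $\Phi_r\ge c\epsilon^2s$ where $\overline{\mathcal D}$ meets the top or the side of the cylinder. Let $M=\omega(\epsilon s)/(c\epsilon^2s)$, which we may assume positive. A positive maximum of $z-M\Phi_r^+$ would be attained in $\overline{\mathcal D}$, away from the top and the side. Since $z=0$ outside $\overline{\mathcal D}$, it would also be a local maximum of $z-M\Phi_r$ in the cylinder. This contradicts Lemma 3.1. □

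**Lemma 5.3.** *If $r\le1/2$ and $g>0$ on $B_r$, then $\vartheta(\cdot,Y(r))-v\le Cr^2$ on $B_r$, with $C$ universal.*

*Proof.* We claim that $z(0,Y(\rho))\le C\rho/s(\rho)$ for $\rho\le1$. This is trivial if $\rho>\epsilon^2s(\rho)$. Otherwise, by (5.3), the point $(0,Y(\rho))$ lies in $Q_{\epsilon s(\rho)}$ and $\xi_\rho\le3\rho$ there, so Lemma 5.2 applies. Hence, for $r\le1$,

$$
\vartheta(0,Y(r))-v(0)=\int_0^rz(0,Y(\rho))\,s(\rho)\,\mathrm d\rho\le Cr^2 .
$$

For $x\in B_r$, let $Y_x$ be the function $Y$ built with centre $x$. Then $Y(r)\le Y_x(2r)+Kr^2$. Apply the last estimate at $x$ and use (2.1). □

### 5.2. Summability over scales

Define

$$
J_0(r):=\operatorname*{osc}_{B_{r/2}}z(\cdot,Y(r)),\qquad J_1(r):=\frac{s(r)}r\,\big[z(\cdot,Y(r))\big]_{r/2}\le\frac{s(r)}rJ_0(r).
$$

**Proposition 5.4.** *If $y_0\ge m$, there are $r_0>0$ and $C$, depending only on $m$ and universal constants, such that*

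$$
\int_0^{r_0}\big(J_0(r)+J_1(r)\big)\frac{\mathrm dr}r\le C .
$$

*Proof.* For $C>1$ and a nondecreasing $f\ge0$ on $(0,R]$,

$$
(5.4)\quad\int_0^{R/C}\big(f(C\rho)-f(\rho)\big)\frac{\mathrm d\rho}\rho\le f(R)\log C .
$$

We split the radii using a large constant $A\ge5$, which is fixed in Case 2.

— **Case 1**: $s(r)\le Ar$. By (5.3), $Y(r)\le y_0+Ar^2$ and $g\le Y(3r/4)\le Y(r)-r^2/5$ on $B_{3r/4}$. Lemma 3.2 with $\eta=1/A$ gives

$$
J_0(r)+J_1(r)\le C\big(\omega(Cr)-\omega(r/C)\big)\qquad\text{for }r\le r_0:=1/C .
$$

By (5.4), these radii contribute a bounded amount.

— **Case 2**: $s(r)>Ar$. For $j\in\mathbb Z$, let $I_j$ be the set of such $r\le r_0$ with $2^{-j}\le s(r)<2^{1-j}$. Only nonempty sets $I_j$ are considered.

*Step 1: summable weights.* Let $r\in I_j$ and $s=s(r)$. On $Q_{s/A}$ we have $\xi_r\le Cs/A$. For large $A$, Lemma 5.2 therefore gives $\omega(s/A)\le\frac12\omega(\epsilon s)$. Thus

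$$
\omega(\epsilon s)\le2\omega_j,\qquad\text{where }\ \omega_j:=\omega(\epsilon2^{1-j})-\omega(2^{-j}/A).
$$

Since $\omega$ is monotone and bounded, $\sum_j\omega_j\le C$.

For large $A$, the set $B_r\times\{Y(r)\}$ lies in $Q_{\epsilon s}$, and $\xi_r\le Cr$ on it. Hence

$$
(5.5)\quad J_0(r)\le C\omega_j\,r/s,\qquad J_1(r)\le C\omega_j .
$$

The first bound gives $\int_{I_j}J_0\,\mathrm dr/r\le C\omega_j$. It remains to prove the same for $J_1$. By the second bound it is enough to show, uniformly in $r_*\in I_j$, that

$$
(5.6)\quad\int_{I_j\cap[2r_*,r_0]}J_1(r)\frac{\mathrm dr}r\le C\omega_j ,
$$

and then let $r_*$ tend to $\inf I_j$.

Fix $r_*$, and let $s_*,n_*,\xi,\Phi$ be the objects attached to it. Choose coordinates with $x_d=-n_*\cdot x$, so that $\xi\ge x_d$ for $y\ge y_0$. For $\rho\le\epsilon s_*$, let $\mu(\rho)$ be the least $\mu\ge0$ such that $z\le\mu\Phi^+$ in $Q_\rho$. This function is nondecreasing, and Lemma 5.2 gives

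$$
(5.7)\quad s_*\,\mu(\epsilon s_*)\le C\omega_j .
$$

Now take $r\in I_j$ with $r\ge2r_*$, and put

$$
\rho=\Big(\frac{rs_*}{300K}\Big)^{1/2},\qquad\delta=\Big(\frac r{s_*}\Big)^{1/2}\le\Big(\frac2A\Big)^{1/2},\qquad C_1=25\sqrt K .
$$

Both $r/\rho$ and $\rho/s_*$ are at most $C\delta$. For large $A$ we thus have $4r\le\rho$ and $C_1\rho\le\epsilon s_*$. Since $s_*\le s\le2s_*$ on $[r_*,r]$, (5.3) gives

$$
(5.8)\quad150K\rho^2\le Y(r)-y_0\le600K\rho^2 .
$$

Let $\bar\mu=\mu(C_1\rho)$, and let $\beta\in[0,1]$ be the least number such that

$$
B_\rho\cap\{\bar g\ge Y(r)\}\subset\{x_d\le\beta\rho\}.
$$

*Step 2: bending makes $\mu$ drop.* We claim that

$$
(5.9)\quad\beta\bar\mu\le C\big(\mu(C_1\rho)-\mu(\rho)\big).
$$

We may assume $\beta\bar\mu>0$. Choose $\bar x\in B_\rho$ with $\bar x_d=\beta\rho$ and $\bar g(\bar x)\ge Y(r)$. By convexity, $\bar g\ge Y(r)$ on a closed half-space $H$ containing $\bar x$. By (5.8), $g>y_0+64\rho^2$ on $H\cap B_{8\rho}$. So $z=0$ at all points of $Q_{8\rho}$ with $x\in H$. Moreover, $H$ contains a disc $\Delta=B_{\rho/2}(\hat x)\cap\{x_d=\beta\rho\}$, where $\hat x_d=\beta\rho$ and $|\hat x-\bar x|\le\rho/2$.

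By Lemmas 3.1 and 5.2, $\psi=\bar\mu\Phi-z$ is a nonnegative supersolution in $Q_{8\rho}\cap\{\xi>0\}$. For $x\in\Delta$ it satisfies $\psi\ge\eta:=c\bar\mu\beta\rho$. Apply (P3) to $1-\psi/\eta$ in $Q_{\rho/2}(\hat x,y_0+4\rho^2)\cap\{x_d\ge\beta\rho\}$. It follows that $\psi(\cdot,y_0+4\rho^2)\ge\eta/2$ on a ball of radius $c\rho$ contained in $B_{2\rho}\cap\{x_d>0\}$.

The function $\rho^{-1}\xi(\rho x,y_0+\rho^2y)$ is within $C\delta$ of $x_d$ in $C^2$. For large $A$, (P4) yields $\psi\ge c\bar\mu\beta\,\xi\ge c\bar\mu\beta\,\Phi$ in $Q_\rho\cap\{\xi>0\}$. Hence $\mu(\rho)\le(1-c\beta)\bar\mu$, which is (5.9).

*Step 3: flatness at smaller scales.* We claim that, for $r\le\tau\le\rho/2$, the domain $\mathcal D$ is $C(\beta+\delta)$-flat in $Q_\tau(x_r,Y(r))$ in direction $-n_r$. Here $h(x)=r-n_r\cdot x$.

Let $(x,y)$ belong to this cylinder. If $y\ge g(x)$, then (5.2) and $|x|\le2\tau$ give $h(x)\ge-5K\tau^2/s_*\ge-C\delta\tau$.

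For the other side, consider any $x\in B_\tau(x_r)$ with $\bar g(x)\ge Y(r)$. Since $\bar g$ is convex and $\bar g(x_r)=Y(r)$, the same inequality holds at $x_r+\frac\rho{2\tau}(x-x_r)\in B_\rho$. The definition of $\beta$ then gives

$$
(5.10)\quad-n_*\cdot(x-x_r)\le\beta'\tau,\qquad\beta':=2(\beta+r/\rho).
$$

If $n_r\ne n_*$, then by (5.2) this applies to $x=x_r+\tau(n_r-n_*)/|n_r-n_*|$. It shows that $|n_r-n_*|\le2\beta'$. So (5.10) implies $h(x)\le3\beta'\tau$. Every point of the cylinder with $y\le g(x)$ has $\bar g(x)\ge Y(r)$, and the claim follows.

*Step 4: conclusion.* By (5.8), the cylinders of Step 3 lie in $Q_{C_1\rho}$, and $\xi\le C\tau$ on them. Therefore $N(\tau)\le C\bar\mu$. Also $\tau\le C\delta$, so Lemma 3.3 can be iterated from $\tau=\rho/2$:

$$
E(\theta^k\rho/2)\le C\bar\mu\,(2^{-k}+\beta+\delta)\qquad\text{as long as }\theta^k\rho/2\ge2r .
$$

Take the last such $k$ and put $\tau=\theta^k\rho/2<2r/\theta$. Then $2^{-k}\le C\delta^\alpha$ for some $\alpha\in(0,1)$. The ball $B_{r/2}$ is contained in $B_\tau(x_r)\cap\{h>0\}$, where $h^+$ is affine. With (5.7) and (5.9) we obtain

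$$
J_1(r)\le Cs_*\bar\mu\,(\delta^\alpha+\beta)\le C\omega_j\Big(\frac r{s_*}\Big)^{\alpha/2}+Cs_*\big(\mu(C_1\rho)-\mu(\rho)\big).
$$

Since $\mathrm dr/r=2\,\mathrm d\rho/\rho$, estimate (5.6) follows from (5.4) and (5.7). □

*Proof of Theorem 5.1.* Translate $x$ to the origin. Decrease $r_0$ so that $r_0\le1/2$ and $L_gr_0<m$. Let $r_k=\theta_1^kr_0/4$, let $\rho_k$ minimize $J_0$ over $[2r_k,4r_k]$, and put $y_k=Y(\rho_k)$. On $B_{r_{k+1}}$,

$$
w_k-w_{k+1}=\int_{\rho_{k+1}}^{\rho_k}z(\cdot,Y(r))\,s(r)\,\mathrm dr .
$$

As $[\,\cdot\,]_{r_{k+1}}$ is a seminorm and $r_{k+1}\le r/2$ in this integral,

$$
[w_k-w_{k+1}]_{r_{k+1}}\le16r_k^2\int_{\rho_{k+1}}^{\rho_k}J_1(r)\frac{\mathrm dr}r .
$$

By Lemma 5.3 and Proposition 5.4, the hypotheses of Lemma 4.1 hold with $\varepsilon_k=C\int_{2r_{k+1}}^{4r_k}(J_0+J_1)\,\mathrm dr/r$. Hence $|v-P_k|\le Cr_k^2$ on $B_{r_k}$, with $|P_k|\le C$. This gives (5.1) for $r_{k+1}<|h|\le r_k$. For $|h|>r_1$, (5.1) holds because $v$ is bounded.

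Letting $h\to0$ bounds the distributional Hessian on $\{g>m\}$. The statement on $\vartheta$ follows from Remark 2.1, since $\vartheta(\cdot,y)$ is constant for $y\ge M_g$. □

## 6. Classical solutions

Hypothesis (H4) is not needed in this section.

**Theorem 6.1.** *Assume (H1)-(H3). Let $m,\gamma\in(0,1]$, $y_0=g(x_0)\ge m$ and $|p|\ge m$. Suppose that*

$$
|g(x)-y_0-p\cdot(x-x_0)|\le K_1|x-x_0|^{1+\gamma}\quad\text{on }B_1(x_0).
$$

*Put $\pi(x,y)=y-y_0-p\cdot(x-x_0)$ and $\varrho=|x-x_0|+|y-y_0|$. There are $\alpha>0$, $\kappa\ge0$ and a polynomial $P$ of degree at most two such that, for small $\varrho$,*

$$
(6.1)\quad z=\kappa\pi^++O(\varrho^{1+\alpha}),\qquad\vartheta=v+\tfrac\kappa2(\pi^+)^2+O(\varrho^{2+\alpha}),\qquad v=P+O(|x-x_0|^{2+\alpha}).
$$

*Moreover,*

$$
(6.2)\quad\lambda v(x_0)=F\big(x_0,DP(x_0),D^2P+\kappa\,p\otimes p\big).
$$

*The exponent and all bounds depend only on $m,\gamma,K_1$ and universal constants.*

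*Proof.* Let $x_0=0$ and $e=-p/|p|$. Fix a small $r$ and a level $y_1$ with $|y_1-y_0|\le r$. Put $x_1=(y_1-y_0)p/|p|^2$, so that $h(x)=e\cdot(x-x_1)=\pi(x,y_1)/|p|$.

Let $\tau_0$ be small and fixed. For $r\le\tau\le\tau_0$ we have $y-g(x)=|p|h(x)+O(\tau^{1+\gamma})$ in $Q_\tau(x_1,y_1)$. Thus $\mathcal D$ is $C\tau^\gamma$-flat there. Let $\tau_k=\theta^k\tau_0$ and $E_k=E(\tau_k)$, and let $a_k\ge0$ be a corresponding minimizer. While $\tau_k\ge r$, Lemma 3.3 gives

$$
E_{k+1}\le\tfrac12E_k+C\tau_k^\gamma(a_k+E_k),\qquad|a_{k+1}-a_k|\le2E_k/\theta .
$$

The quantity $a_k+4E_k/\theta$ grows at most by the factor $1+C\tau_k^\gamma$ at each step, so it is bounded. Hence, for some $\alpha\in(0,1/2]$,

$$
(6.3)\quad E_k+|a_{k+1}-a_k|\le C\tau_k^{2\alpha}.
$$

For $y_1=y_0$ this holds for all $k$, and the slopes converge to a limit $a^0$.

For general $y_1$, choose $k$ with $\sqrt r\le\tau_k<\sqrt r/\theta$. The point $(\tau_ke/2,\,y_0\vee y_1)$ lies in both $Q_{\tau_k}(0,y_0)$ and $Q_{\tau_k}(x_1,y_1)$. Comparing the two approximations of $z$ there gives $|a_k-a^0|\le Cr^\alpha$. Now follow (6.3) down to the last scale exceeding $r+|x_1|$. We obtain

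$$
z(\cdot,y_1)=a^0h^++O(r^{1+\alpha})\quad\text{on }B_r .
$$

This is the first expansion in (6.1), with $\kappa=a^0/|p|$. The second follows by integration in $y$.

Next apply Lemma 4.1 with $y_k=y_0+2L_gr_k$. On $B_{r_k}$ we have $\pi(\cdot,y_k)>0$, $z(\cdot,y_k)=O(r_k)$ and

$$
w_k=v+\tfrac\kappa2\pi(\cdot,y_k)^2+O(r_k^{2+\alpha}).
$$

The quadratic terms cancel in $w_k-w_{k+1}$, so we may take $\varepsilon_k=Cr_k^\alpha$. After decreasing $\alpha$, it follows that $v$ is within $Cr_k^{2+\alpha}$ of a quadratic polynomial on each $B_{r_k}$. Comparing consecutive polynomials shows that they converge to some $P$ satisfying the third expansion. Lemma 4.2, applied to $P+\frac\kappa2\pi(\cdot,y_k)^2$ with $c=0$, gives (6.2). □

**Corollary 6.2.** *Assume (H1)-(H3). Let $g$ be $C^{1,\gamma}$ near a point $\bar x$ with $g(\bar x)>0$ and $Dg(\bar x)\ne0$. Then near $\bar x$ the function $v$ is $C^{2,\alpha}$ and $\kappa$ is $C^\alpha$, for some $\alpha>0$. Near $(\bar x,g(\bar x))$, the following derivatives extend continuously from $\mathcal D$ to the graph of $g$, with boundary values*

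$$
\partial_y\vartheta=0,\qquad D_x\vartheta=Dv,\qquad D_x^2\vartheta=D^2v+\kappa\,Dg\otimes Dg .
$$

*Proof.* Theorem 6.1 applies with uniform constants at all $x_0$ near $\bar x$. Comparing the expansions at neighbouring points gives the assertions on $v$, $\kappa$ and $\partial_y\vartheta$.

Translate such an $x_0$ to the origin. Let $y=y_0+2L_gr$, $\tilde P=P+\frac\kappa2\pi(\cdot,y)^2$ and $\phi(x)=r^{-2}(\vartheta(rx,y)-\tilde P(rx))$. Then $\phi=O(r^\alpha)$ on $B_1$, and

$$
\inf_{u\in U}\Big\{\tfrac12{\rm Tr}[\sigma\sigma^T(rx,u)D^2\phi]+r\,b(rx,u)\cdot D\phi-\lambda r^2\phi+f^u\Big\}=0,
$$

where $f^u(x)=(L^u\tilde P-\lambda\tilde P)(rx)+\lambda yz(rx,y)$.

Since $z=O(r)$ in $Q_r(0,y)\subset\mathcal D$, (P1) shows that a Hölder seminorm of $f^u$ on $B_{1/2}$ is $O(r)$, uniformly in $u$. By (6.2), $\inf_uf^u=O(r)$. Safonov's interior estimate [23] bounds the $C^2(B_{1/4})$ norm of $\phi$ by a multiple of the sum of these two quantities and $\|\phi\|_\infty$. Thus $|D\phi(0)|+|D^2\phi(0)|\le Cr^\alpha$. So the derivatives of $\vartheta$ converge along vertical lines to the stated continuous boundary values, uniformly in $x_0$. □

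The condition $Dg\ne0$ cannot be dropped. If $g$ attains its maximum at $x_0$, then $\partial_y\vartheta(x_0,y)=1$ for all $y>g(x_0)$.

## 7. The Hamilton-Jacobi-Bellman equation in the original variable

At points where $g$ is differentiable, and provided the limits exist, define

$$
f(x,u):=\begin{cases}
\displaystyle\frac12\,|\sigma^T(x,u)Dg(x)|^2\lim_{y\downarrow g(x)}\frac{\partial_y\vartheta(x,y)}{y-g(x)}&\text{if }Dg(x)\ne0,\\[3mm]
\displaystyle\lim_{y\downarrow g(x)}\lambda y\,\partial_y\vartheta(x,y)&\text{if }Dg(x)=0 .
\end{cases}
$$

**Theorem 7.1.** *Assume (H1)-(H4). For almost every $x$, $f(x,\cdot)$ is well defined and $0\le f\le C$ with $C$ universal. Moreover, $v\in W^{2,q}_{\rm loc}(\mathbb R^d)$ for all $q<\infty$,*

$$
(7.1)\quad\lambda v=\inf_{u\in U}\big\{L^uv+f(\cdot,u)\big\}\quad\text{a.e. in }\mathbb R^d,
$$

*and, for every $x$,*

$$
(7.2)\quad v(x)=\inf_{u\in\mathcal U}\mathbb E\int_0^\infty e^{-\lambda t}f(X_x^u(t),u(t))\,\mathrm dt .
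$$

*Proof.* By Aleksandrov's theorem, $g$ has a second-order expansion almost everywhere, and its Hessian vanishes almost everywhere on $\{Dg=0\}$. Take a point outside these null sets and translate it to the origin. We first show that $f$ is defined and bounded there, and that (7.1) holds there if $v$ also has a second-order expansion.

— **Case 1**: $p=Dg(0)\ne0$. Then $y_0>0$, because $g\ge0$. Theorem 6.1 applies, the limit defining $f$ equals $\kappa$, and (6.2) is (7.1). Since $Y(r)=y_0+|p|r+O(r^2)$, (6.1) and Lemma 5.3 give $\kappa|p|^2\le C$ with $C$ universal.

— **Case 2**: $g(x)=y_0+o(|x|^2)$. Fix $\eta\in(0,1/2)$ and put $y_1=y_0+2\eta r^2$. For small $r$ we have $|g-y_0|\le\eta r^2$ on $B_r$, and so $0\le\vartheta(\cdot,y_1)-v\le3\eta r^2$ there.

As $r\to0$, the function $y_1z(\cdot,y_1)$ converges uniformly on $B_{r/2}$ to a constant $c\in[0,M_g]$ independent of $\eta$. Indeed, $c=0$ if $y_0=0$, and $c=y_0\,\omega(0+)$ by Lemma 3.2 if $y_0>0$. Thus $f=\lambda c$. Lemma 4.2, along a diagonal sequence $\eta_k,r_k\to0$, gives (7.1).

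Apply this to the cost $g\vee m$. Its value function $v_m=\vartheta(\cdot,m)$ is $C^{1,1}$ by Theorem 5.1. Hence $|F[v_m]|\le C$ almost everywhere, with $C$ independent of $m$. The interior estimates of [8, 25] bound $v_m$ in $W^{2,q}_{\rm loc}$ uniformly in $m$. Since $|v_m-v|\le m$, we get $v\in W^{2,q}_{\rm loc}$. In particular $v$ has a second-order expansion almost everywhere, and (7.1) follows.

To prove (7.2), denote its right-hand side by $V$. Write $f=\frac12{\rm Tr}[\sigma\sigma^TS]+f_0$ with $S$ and $f_0$ bounded Borel functions of $x$. Mollifying $S$ and $f_0$ gives uniformly bounded costs $f_n$, each Lipschitz in $x$, with $\delta_n:=\sup_u|f_n-f|\to0$ almost everywhere. Their value functions $V_n$ are uniformly bounded and solve (7.1) classically with $f_n$ in place of $f$.

Krylov's estimate [16, Chapter 2] states that

$$
\mathbb E\int_0^\infty e^{-\lambda t}|\phi|(X_x^u(t))\,\mathrm dt\le C\|\phi\|_{L^{d+1}(\mathbb R^d)}
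$$

for all $u$. Also, the expected discounted time spent outside $B_R$ is at most $C(1+|x|)/R$. Together these show that $V_n\to V$ pointwise.

On the other hand, $w=\pm(v-V_n)$ satisfies $\lambda w-F^+[w]\le\delta_n$ almost everywhere. The same holds for $w-\eta\chi$, where $\eta>0$ and $\chi=C+\sqrt{1+|x|^2}$ with $C$ large. This function is negative outside a ball $B_R$ that depends on $\eta$ but not on $n$. The Aleksandrov estimate gives $w\le\eta\chi+C_R\|\delta_n\|_{L^d(B_R)}$. Letting $n\to\infty$ and then $\eta\to0$ yields $V_n\to v$. □

## 8. A counterexample

Let $d=1$ and $X_x(t)=x+B(t)$, without control.

**Proposition 8.1.** *Let $g(x)=1-\frac12e^{-1/x^2}\sin^2(1/x)$ and $g(0)=1$. This cost is $C^\infty$, has bounded derivatives, and satisfies $g\ge1/2$. For every $\lambda>0$, the value function is not $C^2$ in any neighbourhood of $0$.*

*Proof.* Suppose that $v$ is $C^2$ near $0$. Since $g\le v\le1$ and $1-g=o(x^2)$, we have $v''(0)=0$.

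Between consecutive points $1/(k\pi)$, the cost $g$ has a local minimum $\bar x$. It is nondegenerate, because $\log(e^{-t^2}\sin^2t)$ has negative second derivative. With $y_0=g(\bar x)$, we thus have $g\ge y_0+c|x-\bar x|^2$ near $\bar x$ for some $c\in(0,1)$. For small $r$, it follows that $z(\cdot,y_0+cr^2/8)=0$ on $[\bar x+r/2,\bar x+r]$. Applying (P2) to $\omega(r)-z$ gives $\omega(c'r)\le(1-c')\omega(r)$ for some $c'>0$. Hence $\omega(0+)=0$.

Take $y_r=y_0+Cr^2>\max_{B_r(\bar x)}g$. On $B_r(\bar x)$ we then have $z(\cdot,y_r)=o(1)$ and $\vartheta(\cdot,y_r)-v=o(r^2)$. Lemma 4.2 gives $v''(\bar x)=2\lambda v(\bar x)\ge\lambda$. Such points $\bar x$ accumulate at $0$, a contradiction. □

**Remark 8.2.** *Neither (H3) nor (H4) can be omitted from Theorem 5.1. If $b=\sigma=0$, then $v=g$. For Brownian motion and $g=(1-|x|)\vee\frac12$, the path started at a small $x$ avoids $(-|x|/2,|x|/2)$ until time $|x|$ with probability at least $c|x|^{1/2}$. Hence $v(0)-v(x)\ge c|x|^{3/2}$, and $v$ is not $C^{1,1}$.*

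## 9. Conclusions

For uniformly elliptic dynamics with bounded Lipschitz data, a semiconvex running maximum cost has a value function that is locally $C^{1,1}$ where the cost is positive, and in general no better. At noncritical points of a positive $C^{1,\gamma}$ cost, the value function gains a derivative and the viscosity solution of [15] is classical. For semiconvex costs, $v$ itself solves a Bellman equation in $\mathbb R^d$ almost everywhere.

On the boundary of the zero set of $g$ we have proved $W^{2,q}$ regularity for all finite $q$, but not $C^{1,1}$ regularity. There the coefficient $\lambda y$ vanishes, and the Harnack inequality no longer connects different levels $y$ uniformly. The same difficulty appears in undiscounted and finite horizon problems, which are not treated here.
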